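# Leader-Follower Mean Field LQG Games with Multiplicative Noise: Short Commitment and the Existence of Feedback Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a mean field game between a leader and $N$ cooperating followers, with multiplicative noise, positive semidefinite state weights and positive definite control weights. Wang, Zhang and Zhang obtained a feedback equilibrium with error $O(1/\sqrt N)$, assuming that a coupled Riccati system is solvable. We let the leader commit to its control on each interval of a partition of the horizon. For every fixed partition, however fine, we construct a decentralized Stackelberg equilibrium with error $O(1/N)$ and no solvability assumption. We then prove that three properties are equivalent: the Riccati system is solvable; the value matrices of these equilibria stay bounded as the mesh vanishes; and an asymptotic equilibrium exists in linear gains independent of $N$ and of the initial data. When they hold, the equilibria converge to the feedback solution at first order in the mesh. They always hold for a scalar leader and fully actuated followers. They fail in a constant-coefficient example whose only noise is state-dependent noise of the leader.

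**Key words.** Stackelberg game, mean field team, commitment, coupled Riccati equations, finite escape time

**MSC codes.** 49N80, 91A16, 91A65, 93E20

## 1. Introduction

### 1.1. Background and Motivation

Mean field (MF) theory replaces the interaction of many agents by an aggregate, both in games [2, 3] and in teams [4]. In leader-follower MF games, one further player moves first. The linear-quadratic-Gaussian (LQG) case has been treated by fixed points [5], by master equations [6], by the direct approach [7], and for arbitrary population sizes [8].

Wang, Zhang and Zhang [1] studied cooperating followers with multiplicative noise and with the state average in all drift and diffusion terms. Their feedback theorem [1, Theorem 4.6] gives an equilibrium with error $O(1/\sqrt N)$, provided that a coupled Riccati system has a solution. Its proof keeps the followers' gains fixed when the leader deviates. They also note that the relation between the different solution concepts is not understood.

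Feedback Stackelberg solutions go back to Simaan and Cruz [10]. Başar and Haurie [11] carried them to continuous time by discretization and a formal limit; see also [12]. Lü, Ma and Wang [13] describe the convergence of that procedure as an open problem, and derive the limiting Riccati equation by spike variations instead. They prove global solvability for a scalar state, and for a follower whose input matrix has full row rank and whose control is absent from the diffusion. Neither case covers the model of [1], where the followers do not act directly on the leader's state. Sufficient conditions for deterministic Nash games are given in [14, 15].

### 1.2. Contribution and Novelty

We use the model and the sign conditions of [1, Section 4]. The main contributions are the following.

- **Existence without a Riccati assumption.** If the leader can commit over periods of any positive length, a Stackelberg equilibrium with error $O(1/N)$ exists for all coefficients and horizons (Theorem 3.3). The followers re-optimize after every announcement and are compared with all centralized controls. The constant may depend on the partition.
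- **A necessary and sufficient condition.** The assumption of [1, Theorem 4.6] is necessary for a linear feedback equilibrium independent of $N$ and of the initial data. It is also exactly the condition under which the limit of vanishing commitment exists (Theorem 4.1). The convergence is then of first order, and the bound $O(1/N)$ is uniform over fine partitions.
- **Failure of the condition.** The Riccati system can escape in finite time (Theorem 5.1). Hence the commitment period in Theorem 3.3 cannot in general be sent to zero. The same example shows that the equation of [13] is not always solvable.

Periods of commitment were studied for Nash games by Reinganum and Stokey [16]. Our construction combines the Hilbert space argument of [9] with the backward induction of [10, 11]. The splitting into mean and deviations follows [17], and the order $1/N$ is known for MF teams without a leader [18]. The necessity argument parallels the Riccati characterization of closed-loop Nash equilibria in [19]. We do not treat indefinite weights, which the open-loop part of [1] allows.

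### 1.3. Organization and Notation

Section 2 states the problems. Sections 3–5 present the three results, and Section 6 concludes. The longer proofs are in the appendices.

We write $|x|_Q^2=x^TQx$ and $\|f\|_I^2=\mathbb E\int_I|f|^2dt$, omitting $I$ when it is clear. A superscript $(N)$ denotes the average over $i=1,\dots,N$. Constants $c$ may change from line to line and never depend on $N$.

We use one standard result [20].

**(LQ)** Consider a one-player linear-quadratic problem with deterministic coefficients. Suppose that the state matrices of the dynamics are square integrable in time and that the other coefficients are bounded. Suppose also that the terminal cost is nonnegative and that the running cost is at least $\delta|u|^2$ for some $\delta>0$. Then its Riccati equation has a unique solution $P\ge0$ on $[0,T]$. The cost of any control $u$ exceeds the optimum by $\mathbb E\int_0^T|u-K^*x|^2_{R+D^TPD}\,dt$, where $K^*$ is the Riccati gain.

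## 2. Problem Formulation

The leader has state $x_0\in\mathbb R^{n_0}$ and control $u_0\in\mathbb R^{m_0}$. Follower $i$ has state $x_i\in\mathbb R^n$ and control $u_i\in\mathbb R^m$. With constant matrices, scalar Brownian motions and $x_j(0)=\xi_j$, the dynamics are

$$
\begin{aligned}
dx_0&=(A_0x_0+G_0x^{(N)}+B_0u_0)dt+(C_0x_0+\bar G_0x^{(N)}+D_0u_0)dW_0,\\
dx_i&=(Ax_i+Gx^{(N)}+Fx_0+Bu_i)dt+(Cx_i+\bar Gx^{(N)}+\bar Fx_0+Du_i)dW_i.
\end{aligned}\tag{2.1}
$$

The leader minimizes $J_0$, and the followers jointly minimize $J_{\rm soc}$:

$$
\begin{aligned}
J_0&=\mathbb E\int_0^T\big(|x_0-\Gamma_0x^{(N)}|_{Q_0}^2+|u_0|_{R_0}^2\big)dt+\mathbb E|(x_0-\hat\Gamma_0x^{(N)})(T)|_{H_0}^2,\\
J_{\rm soc}&=\frac1N\sum_{i=1}^N\mathbb E\Big[\int_0^T\big(|x_i-\Gamma x^{(N)}-\Gamma_1x_0|_Q^2+|u_i|_R^2\big)dt+|(x_i-\hat\Gamma x^{(N)}-\hat\Gamma_1x_0)(T)|_H^2\Big].
\end{aligned}\tag{2.2}
$$

**(A1)** $\xi_0,\dots,\xi_N,W_0,\dots,W_N$ are independent, $\mathbb E\xi_i=\bar\xi$ for $i\ge1$, and $\mathbb E|\xi_j|^2\le c_0$ for $j\ge0$, with $c_0$ independent of $N$.

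**(A2)** $Q_0,Q,H_0,H\ge0$ and $R_0,R>0$.

Let $\mathcal F_t$ be generated by all initial states and noises up to time $t$, and let $\mathcal F^0_t$ be generated by $\xi_0$ and $W_0$. Let $\mathcal U_0$ be the set of square-integrable $\mathcal F^0$-adapted controls of the leader. Let $\mathcal U_c$ be the set of square-integrable $\mathcal F$-adapted controls of the followers.

Put $\mathbb E^0=\mathbb E[\,\cdot\,|\mathcal F_T^0]$. For any square-integrable $\mathcal F$-adapted controls, define the *mean state* and the *mean controls* by

$$z=(\bar x_0,\bar x)=\mathbb E^0(x_0,x^{(N)}),\qquad v=\mathbb E^0u_0,\qquad w=\mathbb E^0u^{(N)}.$$

These processes are $\mathcal F^0$-adapted, and conditioning (2.1) gives

$$dz=(\mathcal Az+\mathcal B_0v+\mathcal Bw)dt+(\mathcal C_0z+\mathcal D_0v)dW_0,\qquad z(0)=(\xi_0,\bar\xi),\tag{2.3}$$

where

$$
\mathcal A=\begin{bmatrix}A_0&G_0\\F&A+G\end{bmatrix},\quad
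\mathcal B_0=\begin{bmatrix}B_0\\0\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}0\\B\end{bmatrix},\quad
\mathcal C_0=\begin{bmatrix}C_0&\bar G_0\\0&0\end{bmatrix},\quad
\mathcal D_0=\begin{bmatrix}D_0\\0\end{bmatrix}.
$$

As in [1], the players know the MF state generated by the strategies actually used.

**Periodic commitment.** Fix a partition $\pi:0=t_0<\dots<t_\nu=T$. Write $I_k=[t_k,t_{k+1})$, $h_k=t_{k+1}-t_k$ and $|\pi|=\max_kh_k$. At time $t_k$ the leader announces its control on $I_k$ only.

A rule $\phi$ of the leader assigns to $z(t_k)$ an $\mathcal F^0$-adapted control $\phi_k(z(t_k))$ on $I_k$. A rule $\psi$ of the followers consists of a gain $\hat K$ and of $\mathcal F^0$-adapted processes $w=\psi_k(z(t_k),u_0|_{I_k})$ on $I_k$. The followers apply the decentralized controls

$$u_i=w+\hat K(x_i-\bar x),\tag{2.4}$$

where $\bar x$ is computed from (2.3) with inputs $(u_0,w)$.

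We write $u_0\oplus_k\phi$ when the leader uses $u_0$ before $t_k$ and $\phi$ afterwards. Similarly, $\psi\oplus_ku$ means that the followers use $\psi$ before $t_k$ and $u$ afterwards.

**Definition 2.1.** The pair $(\phi,\psi)$ is an *$(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium on $\pi$* if the following hold for all $k<\nu$ and $u_0\in\mathcal U_0$, with $\lambda_k=1+\|u_0\|^2_{[0,t_k]}$:

(i) $J_{\rm soc}(u_0\oplus_{k+1}\phi,\psi)\le J_{\rm soc}(u_0\oplus_{k+1}\phi,\psi\oplus_ku)+\epsilon_1\lambda_{k+1}$ for all $u\in\mathcal U_c$;

(ii) $J_0(u_0\oplus_k\phi,\psi)\le J_0(u_0,\psi)+\epsilon_2\lambda_k$.

Thus the followers answer every announcement almost optimally, and the leader is almost optimal after each of its own histories. The factors $\lambda_k$ reflect the quadratic scaling of the costs, and $\lambda_0=1$. The partition $\{0,T\}$ gives the open-loop Stackelberg game.

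**Linear feedback.** After regrouping the gains, the feedback strategies of [1] are

$$
\begin{aligned}
&u_0=K_0\hat z,\qquad u_i=K\hat z+\hat K(x_i-\hat x),\qquad \hat z=(x_0,\hat x),\\
&d\hat x=[(A+G)\hat x+Fx_0+BK\hat z]dt,\qquad \hat x(0)=\bar\xi,
\end{aligned}\tag{2.5}
$$

with deterministic square-integrable gains $K_0,K,\hat K$.

**Definition 2.2.** The gains form a *feedback $(\epsilon_1,\epsilon_2)$-equilibrium* if no change of $(K,\hat K)$ lowers $J_{\rm soc}$ by more than $\epsilon_1$, and no change of $K_0$ lowers $J_0$ by more than $\epsilon_2$.

This is the property addressed by the proof of [1, Theorem 4.6]; see Remark 4.3. We study two problems.

**(PC)** Find a Stackelberg equilibrium on a given partition.

**(PF)** Decide when a feedback equilibrium exists, and relate it to (PC).

## 3. Solutions under Periodic Commitment

### 3.1. The MF Social Control Problem for $N$ Followers

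By (LQ), the equation

$$\dot M+A^TM+MA+C^TMC+Q-\Psi^T\Upsilon^{-1}\Psi=0,\qquad M(T)=H,\tag{3.1}$$

with $\Upsilon=R+D^TMD$ and $\Psi=B^TM+D^TMC$, has a solution $M\ge0$. Put

$$\hat K^*=-\Upsilon^{-1}\Psi,\qquad \mathcal C=[\bar F,\ C+\bar G],\qquad m_N=\frac1N\sum_{i=1}^N\mathbb E|\xi_i-\xi^{(N)}|^2_{M(0)},$$

$$\mathcal Q_0=[I,-\Gamma_0]^TQ_0[I,-\Gamma_0],\qquad \mathcal Q=[-\Gamma_1,I-\Gamma]^TQ[-\Gamma_1,I-\Gamma].$$

Define $\mathcal H_0$ and $\mathcal H$ in the same way from the terminal data. Introduce the nonnegative quadratic functionals

$$
\begin{aligned}
q_0(z,v)&=\mathbb E\int_0^T\big(|z|^2_{\mathcal Q_0}+|v|^2_{R_0}\big)dt+\mathbb E|z(T)|^2_{\mathcal H_0},\\
q(z,w)&=\mathbb E\int_0^T\big(|z|^2_{\mathcal Q}+|w|_R^2+|\mathcal Cz+Dw|_M^2\big)dt+\mathbb E|z(T)|^2_{\mathcal H}.
\end{aligned}\tag{3.2}
$$

When $z$ solves (2.3), we denote them by $\bar J_0(v,w)$ and $\bar J(v,w)$.

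**Lemma 3.1.** *Assume (A1)–(A2). Let square-integrable $\mathcal F$-adapted controls have mean controls $(v,w)$, and put $\mathcal E=1+\|v\|^2+\|w\|^2$.*

*(i) With $c$ independent of the controls,*

$$J_0\ge\bar J_0(v,w),\qquad J_{\rm soc}\ge m_N+\bar J(v,w)-c\mathcal E/N.$$

*(ii) Under (2.4) with $u_0\in\mathcal U_0$, the mean controls are $(u_0,w)$. Under (2.5), they are $(K_0z,Kz)$. In both cases $J_0\le\bar J_0(v,w)+c\mathcal E/N$. If also $\hat K=\hat K^*$, then $J_{\rm soc}\le m_N+\bar J(v,w)+c\mathcal E/N$. Here $c$ may depend on the gains.*

*Proof.* See Appendix A. ∎

Now fix one period $I=[s,s+h]$ and matrices $\Theta^+,\Pi^+\ge0$. Start (2.3) from $z(s)=\eta\in L^2(\mathcal F_s^0)$. Let $\bar J_0^I(\eta;v,w)$ and $\bar J^I(\eta;v,w)$ be the functionals (3.2) on $I$, with terminal weights $\Theta^+$ and $\Pi^+$.

The form $\bar J^I$ is continuous, nonnegative and at least $\delta\|w\|^2$ for some $\delta>0$. It therefore has a unique minimizer $w=\psi^I(\eta,v)$ among square-integrable $\mathcal F^0$-adapted processes. The map $\psi^I$ is bounded and linear.

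### 3.2. Optimization for the Leader

**Lemma 3.2.** *Assume (A2). The functional $v\mapsto\bar J_0^I(\eta;v,\psi^I(\eta,v))$ has a unique minimizer $\phi^I(\eta)$, which is bounded and linear in $\eta$. There are deterministic matrices $\Theta^-,\Pi^-\ge0$ such that the resulting costs are $\bar J_0^I=\mathbb E|\eta|^2_{\Theta^-}$ and $\bar J^I=\mathbb E|\eta|^2_{\Pi^-}$.*

*Proof.* The functional is a continuous quadratic form in $(\eta,v)$ and is at least $\delta\|v\|^2$. This gives the first assertion.

Take an orthonormal basis $(\chi_j)$ of $L^2(\mathcal F_s^0)$. The increments of $W_0$ after $s$ are independent of $\mathcal F^0_s$. Hence

$$(\eta,v,w)=\sum_j\chi_j(\eta_j,v_j,w_j),$$

where $\eta_j$ is deterministic and $v_j,w_j$ are adapted to those increments. By linearity $z=\sum_j\chi_jz_j$, and each cost is the sum of the costs of the components. Both minimizations thus separate in $j$. For a deterministic initial state the resulting costs are nonnegative quadratic forms, which define $\Theta^-$ and $\Pi^-$. Summing over $j$ completes the proof. ∎

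Set $(\Theta^\pi_\nu,\Pi^\pi_\nu)=(\mathcal H_0,\mathcal H)$. For $k=\nu-1,\dots,0$, apply Lemma 3.2 on $I_k$ with terminal weights $(\Theta^\pi_{k+1},\Pi^\pi_{k+1})$. This defines $\phi_k$, $\psi_k$ and the *value matrices* $(\Theta^\pi_k,\Pi^\pi_k)$. The recursion never breaks down. Together with $\hat K=\hat K^*$, it gives rules $(\phi^\pi,\psi^\pi)$ that depend neither on $N$ nor on the initial data.

Since the maps are bounded, there is a finite $\kappa=\kappa(\pi)$ such that, for all $k$,

$$\|\phi_k(\eta)\|_{I_k}^2\le\kappa h_k\mathbb E|\eta|^2,\qquad \|\psi_k(\eta,v)\|_{I_k}^2\le\kappa\big(h_k\mathbb E|\eta|^2+\|v\|_{I_k}^2\big).\tag{3.3}$$

**Theorem 3.3.** *Assume (A1)–(A2). For every $T$ and every partition $\pi$, the pair $(\phi^\pi,\psi^\pi)$ is a $(c/N,c/N)$-Stackelberg equilibrium on $\pi$. Its costs satisfy*

$$\big|J_0-\mathbb E|z(0)|^2_{\Theta_0^\pi}\big|+\big|J_{\rm soc}-m_N-\mathbb E|z(0)|^2_{\Pi_0^\pi}\big|\le c/N.$$

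*The constant $c$ depends on $\pi$ only through the bound $\kappa$ in (3.3).*

*Proof.* See Appendix A. ∎

## 4. Feedback Solutions as Limits of Short Commitment

Consider the coupled Riccati system

$$
\begin{aligned}
&\dot\Theta+\hat{\mathcal A}^T\Theta+\Theta\hat{\mathcal A}+\hat{\mathcal C}^T\Theta\hat{\mathcal C}+\mathcal Q_0+K_0^TR_0K_0=0,\\
&\dot\Pi+\hat{\mathcal A}^T\Pi+\Pi\hat{\mathcal A}+\hat{\mathcal C}^T\Pi\hat{\mathcal C}+\mathcal Q+K^TRK+(\mathcal C+DK)^TM(\mathcal C+DK)=0,
\end{aligned}\tag{4.1}
$$

with $\Theta(T)=\mathcal H_0$ and $\Pi(T)=\mathcal H$. Here

$$
\begin{aligned}
&K_0=-\Upsilon_0^{-1}(\mathcal B_0^T\Theta+\mathcal D_0^T\Theta\mathcal C_0),\qquad K=-\Upsilon^{-1}(\mathcal B^T\Pi+D^TM\mathcal C),\\
&\Upsilon_0=R_0+\mathcal D_0^T\Theta\mathcal D_0,\qquad \hat{\mathcal A}=\mathcal A+\mathcal B_0K_0+\mathcal BK,\qquad \hat{\mathcal C}=\mathcal C_0+\mathcal D_0K_0.
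\end{aligned}\tag{4.2}
$$

Up to misprints, this is the system assumed solvable in [1, Theorem 4.6]; we keep all the Itô terms. In the notation there,

$$\Theta=\begin{bmatrix}\Theta_1&\Theta_3\\\Theta_3^T&\Theta_2\end{bmatrix},\qquad \Pi=\begin{bmatrix}\Lambda^0&\bar\Lambda\\M^0&M+\bar M\end{bmatrix}.$$

Both equations in (4.1) are Lyapunov equations with nonnegative sources. A solution with nonnegative terminal values therefore stays nonnegative, and $\Upsilon_0\ge R_0$. The vector field is bounded and Lipschitz on bounded sets of nonnegative pairs. So the solution is unique, and it can fail to reach $t=0$ only if its norm tends to infinity.

**Theorem 4.1.** *Assume (A2). The following are equivalent.*

*(a) System (4.1) has a solution on $[0,T]$.*

*(b) The quantity $\max_k(|\Theta_k^\pi|+|\Pi_k^\pi|)$ is bounded along some sequence of partitions with $|\pi|\to0$.*

*(c) There are gains, independent of $N$ and of the initial data, that form a feedback $(\epsilon_1,\epsilon_2)$-equilibrium with $\epsilon_1,\epsilon_2\to0$ as $N\to\infty$, for all initial data satisfying (A1).*

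*Suppose that these conditions and (A1) hold. Then the gains (4.2), with $\hat K^*$, form a feedback $(c/N,c/N)$-equilibrium. For all sufficiently fine $\pi$, the constant in Theorem 3.3 can be chosen independently of $\pi$, and*

$$\max_k\big(|\Theta_k^\pi-\Theta(t_k)|+|\Pi_k^\pi-\Pi(t_k)|\big)+\|v^\pi-K_0z^\pi\|+\|w^\pi-Kz^\pi\|\le c|\pi|.\tag{4.3}$$

*Here $(z^\pi,v^\pi,w^\pi)$ is generated by $(\phi^\pi,\psi^\pi)$.*

*Proof.* See Appendix B. ∎

The next result verifies (a) for a class that contains the numerical example of [1]. It places no restriction on the noise coefficients.

**Proposition 4.2.** *Assume (A2), $n_0=1$ and $\operatorname{rank}B=n$. Then (a) holds for every $T$.*

*Proof.* We work on the maximal interval of existence and index the blocks by $0$ and $1$. Each gain in (4.2) minimizes the terms containing it in its own equation, in the order of symmetric matrices.

The first column $k$ of $K_0$ minimizes $|k|_{R_0}^2+\Theta_{00}[2B_0k+(C_0+D_0k)^2]$. Comparison with $k=0$ gives $2B_0k+(C_0+D_0k)^2\le C_0^2$. Next compare the first column of $K$ with a fixed vector $\bar k$ satisfying $B\bar k=-F$. This yields

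$$-\dot\Pi_{00}\le(2A_0+C_0^2)\Pi_{00}+c,$$

so $\Pi_{00}$ is bounded.

The matrix $S=B\Upsilon^{-1}B^T$ is $C^1$ and uniformly positive definite on $[0,T]$. Put $\varphi=\Theta_{00}+\operatorname{tr}(S\Theta_{11})$ and $\tau=\operatorname{tr}(S\Theta_{11}S\Pi_{11})\ge0$. The matrix $\mathcal BK+\operatorname{diag}(0,S)\Pi$ is bounded, so comparing $K_0$ with $0$ gives

$$-\dot\varphi\le c(1+\varphi)-2\Theta_{01}S\Pi_{10}-2\tau.$$

Since $\Theta_{10}\Theta_{01}\le\Theta_{00}\Theta_{11}$ and $\Pi_{10}\Pi_{01}\le\Pi_{00}\Pi_{11}$, we have $(\Theta_{01}S\Pi_{10})^2\le\Theta_{00}\Pi_{00}\tau$. The last two terms therefore sum to at most $\Theta_{00}\Pi_{00}/2\le c\varphi$. By Gronwall's inequality, $\Theta$ is bounded, and hence so is $K_0$. Comparing $K$ with $0$ now gives $-\operatorname{tr}\dot\Pi\le c(1+\operatorname{tr}\Pi)$, so $\Pi$ is bounded too. ∎

**Remark 4.3.** Definition 2.2 of [1] can also be read as letting the followers recompute their gains after the leader changes its gain on all of $[0,T]$. Under that reading the gains (4.2) need not be asymptotically optimal.

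Take scalar states, $T=2$, $B_0=B=R_0=R=H_0=H=\xi_0=1$ and $\hat\Gamma_0=\hat\Gamma_1=-1$, with all other data zero. Then $\Theta=\Pi=\mathcal H/(1+3(T-t))$, and the leader pays $1/7$. If it announces the gain $0$, the followers choose $u_i\equiv-1/3$, and it pays $1/9$ for every $N$. The Stackelberg meaning of (4.2) is the one given by (4.3).

## 5. A Game without a Feedback Solution

**Theorem 5.1.** *There is a constant-coefficient model satisfying (A2), with $n_0=n=10$, $m_0=m=2$, $R_0=R=I$, and*

$$Q_0=Q=0,\qquad D_0=D=0,\qquad A=G=F=C=\bar G=\bar F=0,$$

*such that (4.1) has no solution on $[0,T]$ for any $T\ge1$. For these horizons, (c) of Theorem 4.1 fails, and $\max_k(|\Theta^\pi_k|+|\Pi^\pi_k|)\to\infty$ as $|\pi|\to0$.*

*Proof.* See Appendix C. ∎

The example consists of two copies of a small game, with the roles of the players exchanged. In each copy, both players react to an uncontrolled coordinate, which makes that coordinate costly. The noise feeds the controlled coordinates of each copy into the uncontrolled coordinate of the other, and this sustains the reactions.

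Since no control enters the diffusion, the system is also an instance of [13, (1.14)] under the standing assumptions of that paper. Its rank condition therefore cannot simply be omitted.

## 6. Concluding Remarks

Under (A1)–(A2), the leader-follower MF game has an $O(1/N)$-Stackelberg equilibrium for every commitment partition. This family starts at the open-loop solution. It tends to the feedback solution exactly when the Riccati system of [1] is solvable, and that condition can fail. We do not know the least dimension in which it fails, or whether the failure persists under perturbation of the coefficients.

## Appendix A. Proofs of Lemma 3.1 and Theorem 3.3

*Proof of Lemma 3.1.* Put $z^N=(x_0,x^{(N)})$, $\tilde x_i=x_i-x^{(N)}$ and $\tilde u_i=u_i-u^{(N)}$. The diffusion coefficient of $x_i$ is

$$\sigma_i=(C\tilde x_i+D\tilde u_i)+(\mathcal Cz^N+Du^{(N)}),$$

and

$$d\tilde x_i=(A\tilde x_i+B\tilde u_i)dt+\sigma_idW_i-\frac1N\sum_j\sigma_jdW_j.$$

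For $\vartheta\in[0,1]$, define $M_\vartheta,\Upsilon_\vartheta,\hat K^*_\vartheta$ as in Section 3.1, with $(C,D)$ replaced by $\sqrt\vartheta(C,D)$. The matrices $M_\vartheta\ge0$ are uniformly bounded by the cost of the zero control. Their equation is Lipschitz in $\vartheta$, so $|M_\vartheta-M|\le c(1-\vartheta)$. Let $m_N^\vartheta$ be $m_N$ with $M_\vartheta$ in place of $M$. Let $q^\vartheta$ be $q$ with $\vartheta M_\vartheta$ in place of $M$.

The Itô correction for $\frac1N\sum_i|\tilde x_i|^2_{M_\vartheta}$ is $(1-\frac1N)\frac1N\sum_i|\sigma_i|^2_{M_\vartheta}$. Using $\sum_i\tilde x_i=0$ and $\sum_i\tilde u_i=0$ and completing the square, we obtain

$$
J_{\rm soc}=m_N^\vartheta+q^\vartheta(z^N,u^{(N)})+\frac1N\sum_i\mathbb E\int_0^T\Big[|\tilde u_i-\hat K^*_\vartheta\tilde x_i|^2_{\Upsilon_\vartheta}+\Big(1-\frac1N-\vartheta\Big)|\sigma_i|^2_{M_\vartheta}\Big]dt.\tag{A.1}
$$

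Put $e=z^N-z$. Orthogonality of conditional expectation gives

$$J_0=q_0(z,v)+q_0(e,u_0-v),\qquad q^\vartheta(z^N,u^{(N)})=q^\vartheta(z,w)+q^\vartheta(e,u^{(N)}-w).\tag{A.2}$$

(i) The bound on $J_0$ follows from (A.2). With $\vartheta=1-1/N$, (A.1) and (A.2) give $J_{\rm soc}\ge m_N^\vartheta+q^\vartheta(z,w)$. Since $\sup_t\mathbb E|z|^2\le c\mathcal E$, the right side differs from $m_N+q(z,w)$ by at most $c\mathcal E/N$.

(ii) Under (2.4), first let $z$ denote the solution of (2.3) with inputs $(u_0,w)$. Then $u^{(N)}-w=[0,\hat K]e$, and

$$de=(\mathcal A+\mathcal B[0,\hat K])e\,dt+\mathcal C_0e\,dW_0+\Big(0,\frac1N\sum_i\sigma_idW_i\Big),\qquad e(0)=(0,\xi^{(N)}-\bar\xi).$$

Thus $\mathbb E^0e$ solves a homogeneous linear equation with zero initial value, so it vanishes. This identifies the mean state and the mean controls.

Gronwall's inequality gives $\sup_t\mathbb E[|x_0|^2+\frac1N\sum_i|x_i|^2]\le c\mathcal E$, and hence $\frac1N\sum_i\|\sigma_i\|^2\le c\mathcal E$. By the independence in (A1),

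$$\sup_t\mathbb E|e|^2+\|u_0-v\|^2+\|u^{(N)}-w\|^2\le c\mathcal E/N.\tag{A.3}$$

Under (2.5), let $z$ solve (2.3) with $v=K_0z$ and $w=Kz$. The pair $(e,\hat x-\bar x)$ solves a linear system whose only inhomogeneous terms are the same initial error and the same martingale. The differences $u_0-v$ and $u^{(N)}-w$ are linear in this pair. So the pair has conditional mean zero, and (A.3) holds again.

In both cases, insert (A.3) into (A.2), and use (A.1) with $\vartheta=1$. If $\hat K=\hat K^*$, then $\tilde u_i=\hat K^*\tilde x_i$, and the integral in (A.1) is nonpositive. ∎

*Proof of Theorem 3.3.* We first treat the mean costs.

If the leader uses $\phi_j$ on $I_j$, then $\bar J^{I_j}\ge\mathbb E|z(t_j)|^2_{\Pi_j^\pi}$ for every $w$, with equality for $\psi_j$. Sum these inequalities over $j>k$, and use the minimizing property of $\psi_k$ on $I_k$. This proves Definition 2.1(i) for $\bar J$ with zero error.

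If the followers use $\psi_j$, then $\bar J_0^{I_j}\ge\mathbb E|z(t_j)|^2_{\Theta_j^\pi}$ for every $v$, with equality for $\phi_j$. Summing over $j\ge k$ proves Definition 2.1(ii) for $\bar J_0$ with zero error. The cases of equality show that the equilibrium mean costs are $\mathbb E|z(0)|^2_{\Theta_0^\pi}$ and $\mathbb E|z(0)|^2_{\Pi_0^\pi}$.

Next, (2.3) gives $\mathbb E|z(t)|^2\le c(1+\|v\|_{[0,t]}^2+\|w\|_{[0,t]}^2)$. Suppose that the leader plays $u_0\oplus_j\phi$. By (3.3) and the discrete Gronwall inequality,

$$\mathcal E\le c(\lambda_j+\|w\|^2)\ \text{ for every }w,\qquad \mathcal E\le c\lambda_j\ \text{ if the followers use }\psi.\tag{A.4}$$

These constants depend on $\pi$ only through $\kappa$.

*(For the followers.)* By Lemma 3.1(ii) and (A.4), the cost $J^*=J_{\rm soc}(u_0\oplus_{k+1}\phi,\psi)$ and the corresponding mean cost $\bar J^*$ satisfy

$$J^*\le m_N+\bar J^*+c\lambda_{k+1}/N\le c\lambda_{k+1}.$$

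Only deviations of cost at most $J^*$ matter. For these, (A2) gives $\|w\|^2\le\frac1N\sum_i\|u_i\|^2\le c\lambda_{k+1}$, so $\mathcal E\le c\lambda_{k+1}$ by (A.4). By Lemma 3.1(i) and the first part of the proof, their cost is at least $m_N+\bar J^*-c\lambda_{k+1}/N$.

*(For the leader.)* Lemma 3.1 and (A.4) give

$$J_0(u_0\oplus_k\phi,\psi)-c\lambda_k/N\le\bar J_0(u_0\oplus_k\phi,\psi)\le\bar J_0(u_0,\psi)\le J_0(u_0,\psi).$$

The cost formulas follow from the two parts of Lemma 3.1. ∎

## Appendix B. Proof of Theorem 4.1

Let $(\Theta,\Pi)$ solve the equations (4.1) on $I=[s,s+h]$, with terminal values $(\Theta^+,\Pi^+)$. For arbitrary mean controls put

$$\alpha=v-K_0z,\qquad \beta=w-Kz.$$

Itô's formula and (4.2) give

$$\bar J_0^I=\mathbb E|\eta|^2_{\Theta(s)}+\mathbb E\int_I\big[|\alpha|^2_{\Upsilon_0}+2z^T\Theta\mathcal B\beta\big]dt,\tag{B.1}$$

$$\bar J^I=\mathbb E|\eta|^2_{\Pi(s)}+\mathbb E\int_I\big[|\beta|^2_\Upsilon+2z^T(\Pi\mathcal B_0+\hat{\mathcal C}^T\Pi\mathcal D_0)\alpha+|\mathcal D_0\alpha|^2_\Pi\big]dt.\tag{B.2}$$

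Write $\|\eta\|^2=\mathbb E|\eta|^2$.

**Lemma B.1.** *Assume (A2). For each $\rho>0$ there are $h_0,c>0$ with the following property. If $h\le h_0$, $\Theta^+,\Pi^+\ge0$ and $|\Theta^+|+|\Pi^+|\le\rho$, then the above solution exists on $I$, and*

$$|\Theta^--\Theta(s)|+|\Pi^--\Pi(s)|\le ch^2.$$

*Under $(\phi^I,\psi^I)$ one has $\|z\|\le c\sqrt h\|\eta\|$ and $\|\alpha\|+\|\beta\|\le ch^{3/2}\|\eta\|$. Moreover, (3.3) holds on $I$ with $\kappa=c$.*

*Proof.* For small $h_0$ the solution exists and is bounded by $\rho+1$. All constants below depend only on $\rho$ and the model, and we decrease $h_0$ as needed.

Since $w$ does not enter the diffusion of (2.3),

$$\|z\|\le c\sqrt h\big(\|\eta\|+\|v\|+\sqrt h\|w\|\big).\tag{B.3}$$

The same estimate holds with $(\alpha,\beta)$ in place of $(v,w)$.

*The followers' response.* Let $w=\psi^I(\eta,v)$ for arbitrary $(\eta,v)$. Perturb $w$ in the direction $\beta$, keeping $v$ fixed. The variations satisfy

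$$\|\delta z\|\le ch\|\beta\|,\qquad \delta\alpha=-K_0\delta z,\qquad \delta\beta=\beta-K\delta z.$$

The first variation of (B.2) vanishes, so $\|\beta\|^2\le ch\|\beta\|(\|z\|+\|\alpha\|+\|\beta\|)$. Therefore

$$\|\beta\|\le ch(\|z\|+\|\alpha\|).\tag{B.4}$$

In particular $\|w\|\le c(\|z\|+\|v\|)$. Together with (B.3), this gives the bound on $\psi^I$ in (3.3).

*The leader's choice.* Now let $v=\phi^I(\eta)$. Perturb $v$ in the direction $\alpha$, and let the followers respond. Since $\psi^I$ is linear, the variations $(\delta z,\delta\alpha,\delta\beta)$ are the processes $(z,\alpha,\beta)$ that belong to the initial state $0$ and the leader's control $\alpha$. Applying (B.3) and (B.4) to them gives

$$\|\delta z\|\le c\sqrt h\|\delta\alpha\|,\qquad \|\delta\beta\|\le ch\|\delta\alpha\|.$$

As $\delta\alpha=\alpha-K_0\delta z$, it follows that $\|\delta\alpha-\alpha\|\le c\sqrt h\|\alpha\|$. The first variation of (B.1) vanishes:

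$$\mathbb E\int_I\big[\alpha^T\Upsilon_0\delta\alpha+\delta z^T\Theta\mathcal B\beta+z^T\Theta\mathcal B\delta\beta\big]dt=0.$$

Hence $\|\alpha\|\le c(\sqrt h\|\beta\|+h\|z\|)$.

With (B.4), this gives $\|\alpha\|+\|\beta\|\le ch\|z\|$. Then (B.3) gives $\|z\|\le c\sqrt h\|\eta\|$, and the bound on $\phi^I$ follows from $v=K_0z+\alpha$. The integrals in (B.1) and (B.2) are at most $ch^2\|\eta\|^2$ in absolute value, which proves the matrix estimate. ∎

*Proof of Theorem 4.1.* Write $P=(\Theta,\Pi)$ and $P_k^\pi=(\Theta_k^\pi,\Pi_k^\pi)$, with $|P|=|\Theta|+|\Pi|$.

*(a)⇔(b).* Suppose that $P$ exists on $[t',T]$, and take $\rho=1+\max_{[t',T]}|P|$. For $t_k\ge t'$ put $d_k=|P_k^\pi-P(t_k)|$. If $|\pi|\le h_0$ and $d_{k+1}\le1$, then Lemma B.1 and the Lipschitz dependence of (4.1) on terminal values give

$$d_k\le e^{ch_k}d_{k+1}+ch_k^2.$$

Since $d_\nu=0$, backward induction gives $d_k\le cTe^{cT}|\pi|\le1$ for all sufficiently fine $\pi$.

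Under (a), we take $t'=0$ and obtain (b). If (a) fails, then $|P(t')|\to\infty$ as $t'$ decreases to some $t_*\ge0$. The estimate shows that $\liminf_{|\pi|\to0}\max_k|P_k^\pi|\ge|P(t')|$ for every $t'>t_*$. So the maximum tends to infinity, and (b) fails.

*The uniform estimates.* Assume (a). By Lemma B.1, $\kappa(\pi)$ can be taken bounded for fine $\pi$. Hence the constant in Theorem 3.3 is uniform, and so is the bound on $\sup_t\mathbb E|z^\pi(t)|^2$ from (A.4). On $I_k$, the gains of the local solution in Lemma B.1 differ from those of $P$ by at most $c|\pi|$. Therefore

$$\|v^\pi-K_0z^\pi\|^2+\|w^\pi-Kz^\pi\|^2\le c\sum_k(h_k^3+|\pi|^2h_k)\le c|\pi|^2.$$

This proves (4.3).

*(a)⇒(c).* Use (B.1) and (B.2) on $[0,T]$. By Lemma 3.1(ii), the gains (4.2) with $\hat K^*$ give

$$J_0\le\mathbb E|z(0)|^2_{\Theta(0)}+c/N,\qquad J_{\rm soc}\le m_N+\mathbb E|z(0)|^2_{\Pi(0)}+c/N.$$

If the leader changes its gain, then $\beta=0$, so $J_0\ge\bar J_0\ge\mathbb E|z(0)|^2_{\Theta(0)}$.

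If the followers change their gains, then $\alpha=0$, so $\bar J\ge\mathbb E|z(0)|^2_{\Pi(0)}$. A profitable change has $\|w\|\le c$ by (A2), and then $\|v\|=\|K_0z\|\le c$. Lemma 3.1(i) gives $J_{\rm soc}\ge m_N+\mathbb E|z(0)|^2_{\Pi(0)}-c/N$, uniformly over such changes.

*(c)⇒(a).* Let $(K_0,K,\hat K)$ be as in (c). Take deterministic $\xi_0$ and $\xi_i=\bar\xi$, so that $z(0)$ is an arbitrary vector. Compare with any fixed deviation $K_0'$ or $(K',\hat K^*)$, and let $N\to\infty$ in Lemma 3.1. We find that $K_0$ minimizes $\bar J_0$ against $K$, and that $K$ minimizes $\bar J$ against $K_0$.

By (LQ), these two one-player problems have Riccati solutions $\Theta,\Pi$ and optimal gains $K_0^*,K^*$. The excess costs vanish, so $(K_0-K_0^*)z=0$ and $(K-K^*)z=0$ almost everywhere along the closed-loop state. The fundamental matrix of a linear stochastic differential equation is invertible, and $z(0)$ is arbitrary. Hence $K_0=K_0^*$ and $K=K^*$ almost everywhere, so $(\Theta,\Pi)$ solves (4.1). ∎

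## Appendix C. Proof of Theorem 5.1

As is customary in blow-up problems, we look for a self-similar solution. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and put $\Lambda=\operatorname{diag}(\frac12,\frac32,2)$.

**Step 1: an algebraic system.** We find $\mu\in\mathbb R$, $\varepsilon>0$, $l=(l_1,l_2,0)^T$ and $X,Y\ge0$ with $X_{33},Y_{33}>0$ such that

$$
\begin{aligned}
U&:=L^TX+XL-Xe_2e_2^TX=\varepsilon\,ll^T,\\
V&:=L^TY+YL-Ye_1e_1^TY=ll^T,
\end{aligned}\tag{C.1}
$$

where $L=\Lambda-\mu e_2e_1^T+e_2e_2^TX+e_1e_1^TY$.

Take $\mu=b+1$ and

$$
X=\begin{bmatrix}a&b&g\\b&3&1\\g&1&\gamma_1\end{bmatrix},\qquad
Y=\begin{bmatrix}p&-s&-r\\-s&d&-f\\-r&-f&\gamma_2\end{bmatrix},\qquad\text{so that}\qquad
L=\begin{bmatrix}p+\frac12&-s&-r\\-1&\frac92&1\\0&0&2\end{bmatrix}.
$$

Multiplication gives

$$
\begin{aligned}
U_{11}&=(2p+1)a-b^2-2b,&\qquad V_{11}&=p^2+p+2s,\\
U_{12}&=(p+2)b-as-3,& V_{12}&=-(p+5)s-d,\\
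U_{22}&=18-2bs,& V_{22}&=s^2+9d,\\
U_{13}&=(p+\tfrac52)g-ar-1,& V_{13}&=f-(p+\tfrac52)r-s,\\
U_{23}&=\tfrac{13}2-br-sg,& V_{23}&=d+sr-\tfrac{13}2f,\\
U_{33}&=4\gamma_1+1-2gr,& V_{33}&=4\gamma_2+r^2-2f.
\end{aligned}
$$

For positive $a,b,p,s$, the six equations $U_{j3}=V_{j3}=0$ determine $g,r,f,d,\gamma_1,\gamma_2$ as smooth functions. We impose them from now on. With $\Delta=\frac{13}2(p+\frac52)-s$, they give

$$r=\frac{\Delta}{b(p+\frac52)+as},\qquad d=\frac{13}2s+r\Delta.$$

Let $U'$ and $V'$ be the upper left $2\times2$ blocks of $U$ and $V$. On the curve

$$(a,p,s)=\big(b^2/3,\ 1+3/b,\ 9/b\big),\qquad 1\le b\le3,\tag{C.2}$$

we have $U'=0$, $r=\frac7{2b}$ and $\Delta=\frac{91}4+\frac{21}{2b}$. At its endpoints,

$$8V'\big|_{b=1}=\begin{bmatrix}304&-2047\\-2047&13239\end{bmatrix},\qquad 8V'\big|_{b=3}=\begin{bmatrix}96&-569\\-569&3681\end{bmatrix}.$$

The determinants of these two matrices are $-165553$ and $29615$.

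The Jacobian determinant of $(U_{22},U_{12},U_{11})$ with respect to $(s,p,a)$ is $-2b[b(2p+1)+2as]\ne0$. We apply the implicit function theorem along the compact curve (C.2). For small $\varepsilon>0$, the equation $U'=\varepsilon V'$ has a solution $(a,p,s)$ that is continuous in $b\in[1,3]$ and uniformly close to (C.2).

Along this solution $\det V'$ still changes sign, so it vanishes at some $b$. Since $V_{11}>0$, we then have $V=ll^T$ with $l_3=0$. This proves (C.1).

On (C.2), the upper left block of $L$ has positive trace and determinant $\frac{27}4+\frac9{2b}>0$. Thus $-L$ is Hurwitz for small $\varepsilon$, and the Lyapunov equations (C.1) imply $X,Y\ge0$. Finally, $X_{23}=1$ and $Y_{13}=-r\ne0$ force $\gamma_1,\gamma_2>0$.

**Step 2: blow-up with polynomial coefficients.** Choose $\varrho,\omega>0$ with

$$\omega^2\gamma_2=\varrho\varepsilon,\qquad \omega^2\varrho\gamma_1=1.\tag{C.3}$$

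Put $l(t)=(tl_1,l_2,0)^T$, and define on $\mathbb R^6$

$$
\begin{aligned}
&X_1=\operatorname{diag}(\varrho X,Y),\qquad X_2=\operatorname{diag}(Y,\varrho X),\qquad \boldsymbol\Lambda=\operatorname{diag}(\Lambda,\Lambda),\\
&\mathsf A=\mu\operatorname{diag}(e_2e_1^T,e_2e_1^T),\qquad \mathsf C(t)=\omega\begin{bmatrix}0&e_3l(t)^T\\e_3l(t)^T&0\end{bmatrix},\\
&\mathsf B_1(t)=\operatorname{diag}(t\varrho^{-1/2}e_2,\ e_1),\qquad \mathsf B_2(t)=\operatorname{diag}(e_1,\ t\varrho^{-1/2}e_2).
\end{aligned}
$$

We claim that $P_j(t)=t^{-\boldsymbol\Lambda}X_jt^{-\boldsymbol\Lambda}$, $j=1,2$, satisfy

$$\dot P_j+\hat{\mathsf A}^TP_j+P_j\hat{\mathsf A}+\mathsf C^TP_j\mathsf C+P_j\mathsf B_j\mathsf B_j^TP_j=0,\qquad \hat{\mathsf A}=\mathsf A-\sum_{i=1}^2\mathsf B_i\mathsf B_i^TP_i,\tag{C.4}$$

for all $t>0$. The coefficients obey the scaling relations

$$\mathsf A=t^{-1}t^{\boldsymbol\Lambda}\mathsf At^{-\boldsymbol\Lambda},\qquad \mathsf B_j(t)=t^{-1/2}t^{\boldsymbol\Lambda}\mathsf B_j(1),\qquad \mathsf C(t)=t^{-1/2}t^{\boldsymbol\Lambda}\mathsf C(1)t^{-\boldsymbol\Lambda}.$$

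It therefore suffices to check (C.4) at $t=1$. There $\dot P_j=-\boldsymbol\Lambda X_j-X_j\boldsymbol\Lambda$ and $\boldsymbol\Lambda-\hat{\mathsf A}=\operatorname{diag}(L,L)$. By (C.1), the equation for $j=1$ reduces to

$$\operatorname{diag}(\varrho\varepsilon\,ll^T,\ ll^T)=\omega^2\operatorname{diag}(\gamma_2\,ll^T,\ \varrho\gamma_1\,ll^T),$$

which holds by (C.3). The equation for $j=2$ is the same with the blocks exchanged. Both $P_j$ are nonnegative and unbounded as $t\downarrow0$.

**Step 3: constant coefficients.** Let $Z=(\zeta,\zeta')\in\mathbb R^5\times\mathbb R^5$ and $v,w\in\mathbb R^2$. Consider

$$
\begin{aligned}
&d\zeta_1=w_1dt,\qquad d\zeta_2=(\mu\zeta_1-\zeta_3)dt,\qquad d\zeta_3=\varrho^{-1/2}v_1dt,\\
&d\zeta_4=-\zeta_5dt+\omega l_2\zeta_2'dW_0,\qquad d\zeta_5=\omega(l_1\zeta_1'+l_2\zeta_3')dW_0.
\end{aligned}
$$

Let $\zeta'$ obey the same equations, with $\zeta$ and $\zeta'$ exchanged and $(w_1,v_1)$ replaced by $(v_2,w_2)$. Write this constant-coefficient system as

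$$dZ=(\mathbf AZ+\mathbf B_1v+\mathbf B_2w)dt+\mathbf CZ\,dW_0.$$

Define

$$E(t)Z=(\zeta_1,\ \zeta_2+t\zeta_3,\ \zeta_4+t\zeta_5,\ \zeta_1',\ \zeta_2'+t\zeta_3',\ \zeta_4'+t\zeta_5').$$

Then

$$\dot E+E\mathbf A=\mathsf AE,\qquad E\mathbf B_j=\mathsf B_j(t),\qquad E\mathbf C=\mathsf C(t)E.$$

By these identities, $\mathbf P_j=E^TP_jE$ solves (C.4) with the constant coefficients $\mathbf A,\mathbf B_j,\mathbf C$. Since $E(t)$ has a constant right inverse, $\mathbf P_j$ is unbounded as $t\downarrow0$.

In the model (2.1)–(2.2), now take

$$A_0=G_0=\mathbf A,\qquad C_0=\bar G_0=\mathbf C,\qquad B_0=\mathbf B_1,\qquad B=\mathbf B_2,$$

$$R_0=R=I,\qquad H_0=\mathbf P_1(1),\qquad H=\mathbf P_2(1),\qquad \hat\Gamma_0=\hat\Gamma_1=-I,$$

with all other matrices zero. Then (A2) holds. With $\Sigma=[I,\ I]$ we have

$$\Sigma\mathcal A=\mathbf A\Sigma,\qquad \Sigma\mathcal B_0=\mathbf B_1,\qquad \Sigma\mathcal B=\mathbf B_2,\qquad \Sigma\mathcal C_0=\mathbf C\Sigma,$$

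and also $\mathcal H_0=\Sigma^TH_0\Sigma$ and $\mathcal H=\Sigma^TH\Sigma$. Hence the unique solution of (4.1) on $(T-1,T]$ is

$$\Theta(t)=\Sigma^T\mathbf P_1(t-T+1)\Sigma,\qquad \Pi(t)=\Sigma^T\mathbf P_2(t-T+1)\Sigma.$$

It is unbounded as $t\downarrow T-1$. The remaining assertions follow from Theorem 4.1. ∎

## References

[1] B.-C. Wang, H. Zhang and J.-F. Zhang, *Leader-follower mean field LQG games with multiplicative noise*, arXiv:2512.03535, 2025.

[2] M. Huang, P. E. Caines and R. P. Malhamé, *Large-population cost-coupled LQG problems with nonuniform agents*, IEEE Trans. Automat. Control, 52 (2007).

[3] J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math., 2 (2007).

[4] M. Huang, P. E. Caines and R. P. Malhamé, *Social optima in mean field LQG control: centralized and decentralized strategies*, IEEE Trans. Automat. Control, 57 (2012).

[5] J. Moon and T. Başar, *Linear quadratic mean field Stackelberg differential games*, Automatica, 97 (2018).

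[6] X. Yang and M. Huang, *Linear quadratic mean field Stackelberg games: master equations and time consistent feedback strategies*, Proc. IEEE Conf. Decision and Control, 2021.

[7] B.-C. Wang, J. Xu, H. Zhang and Y. Liang, *Linear quadratic mean field Stackelberg games: open-loop and feedback solutions*, arXiv:2504.09401.

[8] W. Cong, J. Shi and B. Wang, *Linear-quadratic Stackelberg mean field games and teams with arbitrary population sizes*, arXiv:2412.16203.

[9] M. Simaan and J. B. Cruz, Jr., *On the Stackelberg strategy in nonzero-sum games*, J. Optim. Theory Appl., 11 (1973).

[10] M. Simaan and J. B. Cruz, Jr., *Additional aspects of the Stackelberg strategy in nonzero-sum games*, J. Optim. Theory Appl., 11 (1973).

[11] T. Başar and A. Haurie, *Feedback equilibria in differential games with structural and modal uncertainties*, in Advances in Large Scale Systems, Vol. 1, JAI Press, 1984.

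[12] A. Bensoussan, S. Chen, A. Chutani, S. P. Sethi, C. C. Siu and S. C. P. Yam, *Feedback Stackelberg–Nash equilibria in mixed leadership games with an application to cooperative advertising*, SIAM J. Control Optim., 57 (2019).

[13] Q. Lü, B. Ma and H. Wang, *Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach*, arXiv:2604.22317, 2026.

[14] G. P. Papavassilopoulos and J. B. Cruz, Jr., *On the existence of solutions to coupled matrix Riccati differential equations in linear quadratic Nash games*, IEEE Trans. Automat. Control, 24 (1979).

[15] G. Freiling, G. Jank and H. Abou-Kandil, *On global existence of solutions to coupled matrix Riccati equations in closed-loop Nash games*, IEEE Trans. Automat. Control, 41 (1996).

[16] J. F. Reinganum and N. L. Stokey, *Oligopoly extraction of a common property natural resource: the importance of the period of commitment in dynamic games*, Internat. Econom. Rev., 26 (1985).

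[17] J. Arabneydi and A. Mahajan, *Team-optimal solution of finite number of mean-field coupled LQG subsystems*, Proc. IEEE Conf. Decision and Control, 2015.

[18] M. Huang and X. Yang, *Linear quadratic mean field social optimization: asymptotic solvability and decentralized control*, arXiv:2012.15468.

[19] J. Sun and J. Yong, *Linear quadratic stochastic two-person nonzero-sum differential games: open-loop and closed-loop Nash equilibria*, Stochastic Process. Appl., 129 (2019).

[20] J. Sun, X. Li and J. Yong, *Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems*, SIAM J. Control Optim., 54 (2016).
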